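# When can a function of rough densities be estimated at the rate of its own smoothness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\theta=\Phi(f_1,\dots,f_k)$ from samples of $k$ densities, when $\theta$ is smoother than the densities. We show that the minimax $\mathbb L^2$-rate is determined by the geometry of the level sets of $\Phi$. For every smooth $\Phi$ with a nonvanishing derivative in its roughest argument, we find the exact rate in every dimension and for all positive Hölder regularities, and we attain it adaptively with no logarithmic loss. If the level sets are flat, as for a ratio, only the regularity of $\theta$ matters. If they are curved, as for a product, this is true exactly above a threshold, which is read from their second fundamental form. For the minimum of two densities, whose level sets have a corner, the rate is governed by the harmonic mean of the regularities of $\theta$ and of the densities.

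**Keywords.** Density estimation. Level sets. Minimax rate. Model selection. Overfitting. Projection estimator.

**AMS Classification.** 62G05, 62G07, 62C20.

## 1 Introduction

We observe $k\ge2$ independent $n$-samples with densities $f_1,\dots,f_k$ on $I=[0,1]^d$, and we want to estimate
$$\theta(x)=\Phi(f_1(x),\dots,f_k(x))$$
for a known function $\Phi$. The irregularities of the densities may cancel, so that $\theta$ has a regularity $s$ much larger than theirs. Can its squared $\mathbb L^2$-risk then be of order $n^{-2s/(2s+d)}$?

Comte and Duval (2022) raised this question for the product $f_1f_2$. They reach this rate when one factor has a minimal regularity, by evaluating an overfitted estimator of that factor on the other sample. For them, the product was a simplified version of the Nadaraya–Watson ratio, where Comte and Marie (2021) had seen one common bandwidth outperform two separately tuned ones. They asked what happens for ratios, for more factors and for other functions.

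We answer the question for a general $\Phi$, and find that products and ratios behave differently. When all the densities have regularity $\alpha\le s$, the minimax risks are as follows.

| Level sets of $\Phi$ | Example | Minimax risk |
|---|---|---|
| flat | $f_1/f_2$ | $n^{-2s/(2s+d)}$ |
| curved | $f_1f_2$ | $n^{-2s/(2s+d)}\vee n^{-4/(2+d/s+d/(2\alpha))}$ |
| corner | $\min(f_1,f_2)$ | $n^{-4/(4+d/s+d/\alpha)}$ |

The first two lines classify smooth functions $\Phi$; the third is proved for the minimum. Our main result, Theorem 3.1, also covers unequal regularities $\alpha_1,\dots,\alpha_k$. There, $2\alpha$ is replaced by the smallest sum $\alpha_i+\alpha_j$ over the pairs of directions in which the level sets bend.

The mechanism is the following. On a small cube $\theta$ is nearly constant, so $F=(f_1,\dots,f_k)$ moves along one level set. Smoothing the data at scale $r$ replaces $F$ by an average of points of that set. This average stays on a flat level set. It leaves a curved one by $r^{\alpha_i+\alpha_j}$, and it leaves a corner by $r^\alpha$. Overfitting reduces this bias at the price of a larger variance, and our lower bounds show that this price has to be paid.

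Several particular cases are known. Local polynomials adapt to the design in regression (Fan, 1992), and Holzmann and Meister (2026) develop them for density ratios. The exponent of the second line appears in Shen *et al.* (2020) for a univariate variance function, and in Kennedy *et al.* (2024) for a conditional treatment effect at a point. Liu and Neykov (2026) extend the latter result to global losses. These lower bounds use designs that vanish between the perturbations. Hou and Li (2026) obtain the pointwise treatment effect rate under the uniform design, and show that an arbitrarily rough design can slow it down. Each of these works treats one target with a linear or bilinear structure. Our contribution is the rate for a general $\Phi$, its geometric description, its adaptive attainment, and the rate at a corner.

We borrow several ideas. Taylor expansions with terms truncated at different resolutions come from the estimation of integral functionals: see Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins *et al.* (2008). Koltchinskii and Li (2023) estimate such expansions from independent blocks of data. Our selection rule is based on tests, as in Birgé (2006). The role of flatness is analogous to that of convex level sets in elicitation (Osband, 1985).

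Section 2 constructs the estimator and selects its two dimensions. Section 3 states the minimax results, and Section 4 gives examples. Section 5 contains concluding remarks. The proofs for Sections 2 and 3 are in Sections 6 and 7.

## 2 Projection method

### 2.1 Estimator and first risk bound

Let $U=U_1\times\dots\times U_k\subset[0,\infty)^k$ be a product of compact intervals, with $z^0=(1,\dots,1)$ in its interior. Except in Section 3.2, $\Phi$ is $C^\infty$ on a neighbourhood of $U$.

For $\alpha>0$, $H(\alpha,L)$ is the set of functions on $I$ whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. The set $H(0,L)$ consists of the measurable functions bounded by $L$. For $s>0$ and $\alpha_1,\dots,\alpha_k\ge0$, let $\mathcal F$ be the set of vectors of densities $F:I\to U$ such that
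$$f_j\in H(\alpha_j,L)\ \text{ for all } j,\qquad \theta=\Phi(F)\in H(s,L).$$
We write $\|\cdot\|$ for the norm of $\mathbb L^2(I)$ and set
$$\mathcal R_n=\inf_{\widehat\theta}\sup_{F\in\mathcal F}\mathbb E\|\widehat\theta-\theta\|^2,\qquad \epsilon_n(s,a)=n^{-\frac{s}{2s+d}}\vee n^{-\frac{2}{2+d/s+d/a}},\quad a\in[0,\infty].\tag{1}$$
In particular $\epsilon_n(s,0)=1$. The first term of $\epsilon_n$ is the maximum if and only if $a\ge sd/(2s+d)$. All statements are for $n$ large enough, and constants depend neither on $n$ nor on $F$.

The results of Sections 2 and 3.1 also hold for *labelled sampling*. There we observe $n$ i.i.d. pairs $(X,Z)$ with $\mathbb P(X\in dx,Z=j)=f_j(x)dx$. The normalization becomes $\sum_j\int f_j=1$, and $z^0$ is an interior point of $U$ with $\sum_jz_j^0=1$.

**Assumptions.** We describe $\theta$ through an equation $G(\theta,F)=0$, where $G(\vartheta,z)$ is $C^\infty$ on $\mathbb R\times U$. We write $\partial_j$ for $\partial/\partial z_j$, and fix an integer $D$.

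**[A1]** $G(\Phi(z),z)=0$ on $U$, and $\partial_\vartheta G>0$.

**[A2]**$(a)$ One of the following holds, where pairs with $i=j$ are included.

- (i) $\partial_i\partial_jG\equiv0$ whenever $\alpha_i+\alpha_j<a$.
- (ii) All $\alpha_j$ are positive and, whenever $\alpha_i+\alpha_j<a$, the function $\partial_i\partial_jG$ vanishes with all its derivatives on $\{(\Phi(z),z):z\in U\}$.

**[A3]** $D\ge\max(s,\alpha_1,\dots,\alpha_k)$.

The choice $G=\vartheta-\Phi(z)$ always satisfies [A2]$(2\min_j\alpha_j)$. A better choice is made in Section 3.

**Overfitted estimation of the equation.** For $N\ge1$, divide $I$ into $\lceil N^{1/d}\rceil^d$ equal cubes. Let $P_N$ be the orthogonal projection on the functions that are polynomials of degree less than $D$ on each cube. Through its kernel, $P_N$ also acts on measures.

Split the data into nine blocks of size $\lfloor n/9\rfloor$, numbered $0,\dots,8$. Let $\nu_j^{(l)}$ be the empirical measure of block $l$ whose expectation is $f_j(x)dx$. The pilot estimator $\widetilde F$ has components $\widetilde f_j$, equal to $P_{\sqrt n}\,\nu_j^{(0)}$ clipped to $U_j$. For $n\le R\le n^2$, define
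$$B_0=P_n,\qquad B_1=P_{\sqrt{nR}}-P_n,\qquad B_2=P_R-P_{\sqrt{nR}},\qquad B_3=\mathrm{Id}-P_R,$$
$$u_{j,w}=B_wf_j-\mathbf 1_{w=0}\widetilde f_j,\qquad \widehat u^{(l)}_{j,w}=B_w\nu_j^{(l)}-\mathbf 1_{w=0}\widetilde f_j .$$
Thus $\sum_{w=0}^3u_{j,w}=f_j-\widetilde f_j$. A word $\mathbf w\in\{0,1,2,3\}^p$ is called *admissible* if it is empty or if
$$\sum_l w_l-\max_l w_l\le2 .$$
For bounded Borel functions $\vartheta$ and $t$ on $I$, we estimate $\Lambda(\vartheta,t)=\int t\,G(\vartheta,F)$ by
$$\widehat\Lambda_R(\vartheta,t)=\sum_{p=0}^8\frac1{p!}\sum_{\mathbf j\in\{1,\dots,k\}^p}\ \sum_{\mathbf w\text{ admissible}}\int t\;\partial_{\mathbf j}G(\vartheta,\widetilde F)\prod_{l=1}^p\widehat u^{(l)}_{j_l,w_l},\tag{2}$$
where $\partial_{\mathbf j}=\partial_{j_1}\cdots\partial_{j_p}$ and $\mathbf w$ has length $p$. An admissible word contains the letter $3$ at most once. So at most one factor is a measure, and each integral is well defined.

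**The estimator.** On a cube $Q$ of the partition defining $P_m$, let $\varphi_1,\dots,\varphi_M$ be a basis of the polynomials of degree less than $D$. We take it orthonormal for $dx/|Q|$, obtained by rescaling a fixed basis. Put $\vartheta_\beta=\sum_i\beta_i\varphi_i$, with $\beta$ in the cube $\mathcal B=\{\max_i|\beta_i|\le1+\max_U|\Phi|\}$. On $Q$ we set $\widehat\theta_{m,R}=\vartheta_{\widehat\beta}$, where $\widehat\beta$ is a measurable minimizer over $\mathcal B$ of the Euclidean norm of
$$\widehat\Gamma(\beta)=\Big(|Q|^{-1}\widehat\Lambda_R(\vartheta_\beta,\varphi_i\mathbf 1_Q)\Big)_{1\le i\le M}.$$
Fix a compact interval $\Theta$, independent of $m$, that contains $\Phi(U)$ and all values of the $\vartheta_\beta$. There are known constants such that $0<c_0\le\partial_\vartheta G\le c_1$ on $\Theta\times U$.

**Proposition 2.1.** *Assume* [A1], [A2]$(a)$ *and* [A3], *with $0<a<\infty$. For $F\in\mathcal F$ and $1\le m\le n\le R\le n^2$,*
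$$\sup_{x\in I}\mathbb E\big(\widehat\theta_{m,R}(x)-\theta(x)\big)^2\le C\Big(m^{-2s/d}+R^{-2a/d}+\frac{mR}{n^2}\Big).\tag{3}$$

With $\epsilon=\epsilon_n(s,a)$, take
$$m=\epsilon^{-d/s},\qquad R=n\vee\epsilon^{-d/a}.\tag{4}$$
Definition (1) gives $mR/n^2\le\epsilon^2$. Hence these values are allowed, and (3) is of order $\epsilon^2$.

If $a\ge sd/(2s+d)$, then $R=n$ and $B_1=B_2=0$. Formula (2) then evaluates estimators of dimension $n$ at independent observations, which is the device of Comte and Duval. Below this threshold, (4) uses many more dimensions than observations.

### 2.2 Model selection

We now choose $m$ and $R$ from the data. With the first $n_1=\lfloor n/2\rfloor$ observations, compute $\widehat\theta_\lambda$ for all $\lambda=(m,R)$ such that $m$ and $R/n_1$ are powers of $2$ in $[1,n_1]$. Divide the other half into $K=2\lceil12\log n\rceil+1$ groups of size $n_2=\lfloor n/(2K)\rfloor$.

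For an ordered pair with $\tau=\tau_{\lambda\lambda'}=\|\widehat\theta_\lambda-\widehat\theta_{\lambda'}\|>0$, set
$$R(\tau)=n_2\vee\Big(n_2^2\min\big(1,\tau^2/\log n\big)\Big).$$
Let $W_{\lambda\lambda'}$ be the median, over the $K$ groups, of $\widehat\Lambda_{R(\tau)}\big(\widehat\theta_\lambda,(\widehat\theta_\lambda-\widehat\theta_{\lambda'})/\tau\big)$. A large value indicates that $\widehat\theta_\lambda$ should move towards $\widehat\theta_{\lambda'}$. With $\max\emptyset=0$, we select
$$\widehat\lambda\in\arg\min_\lambda\mathrm{crit}(\lambda),\qquad \mathrm{crit}(\lambda)=\max\{\tau_{\lambda\lambda'}:\ W_{\lambda\lambda'}>c_0\tau_{\lambda\lambda'}/2\}.$$

**Theorem 2.1.** *Assume* [A1], [A2]$(a)$ *and* [A3], *with $a\in[0,\infty]$. Then*
$$\sup_{F\in\mathcal F}\mathbb E\|\widehat\theta_{\widehat\lambda}-\theta\|^2\le C\,\epsilon_n(s,a)^2 .$$

The procedure depends on $G$, $U$ and $D$. It does not use $s$, $a$, $L$ or the $\alpha_j$.

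## 3 Minimax rates

### 3.1 Smooth level sets

We number the densities so that $f_1$ is the roughest one, and assume that $\Phi$ depends on it in a nondegenerate way.

**[B1]** $\alpha_1\le\min(s,\alpha_2,\dots,\alpha_k)$, and $\partial_1\Phi$ does not vanish on $U$.

The condition $\alpha_1\le s$ is harmless, since $\theta$ always has regularity at least $\alpha_1$. Under [B1], the level set $\{\Phi=\vartheta\}$ is a graph $z_1=\Psi(\vartheta,z_2,\dots,z_k)$, where $\Psi$ is smooth on $\mathcal D=\{(\Phi(z),z_2,\dots,z_k):z\in U\}$. We define the *curvature index*
$$a_\Phi=\min\{\alpha_i+\alpha_j:\ 2\le i,j\le k,\ \ \partial_i\partial_j\Psi\not\equiv0\text{ on }\mathcal D\},\qquad\min\emptyset=\infty.\tag{5}$$
Up to a nonzero factor, $(\partial_i\partial_j\Psi)$ is the second fundamental form of the level set. Thus $a_\Phi=\infty$ exactly when all level sets are locally pieces of hyperplanes.

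The next assumption only serves to include densities with no regularity at all.

**[B2]** Either $\alpha_1>0$, or $\Psi$ has a smooth extension to $\mathbb R\times U_2\times\dots\times U_k$ with $\partial_\vartheta\Psi\ne0$, in which each $\partial_i\partial_j\Psi$ that vanishes on $\mathcal D$ vanishes everywhere.

**Theorem 3.1.** *Let $L$ be large enough.*

1. *Under* [B1] *and* [B2],
$$\mathcal R_n\asymp n^{-\frac{2s}{2s+d}}\vee n^{-\frac{4}{2+d/s+d/a_\Phi}}.$$
*In particular, the rate $n^{-2s/(2s+d)}$ is attainable if and only if $a_\Phi\ge sd/(2s+d)$, and uniformly consistent estimation is possible if and only if $a_\Phi>0$.*

2. *Suppose that $\alpha_1=\dots=\alpha_k=\alpha\le s$, and that some level set has a nonzero second fundamental form at an interior point of $U$ where $\nabla\Phi\ne0$. Then $\mathcal R_n\asymp\epsilon_n(s,2\alpha)^2$, without* [B1] *or* [B2].

*In both cases, under* [A3], *the estimator of Theorem 2.1 attains the rate for a suitable $G$.*

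The lower bounds come from a local statement.

**Proposition 3.1.** *Let $V$ be an open box in $U$ on which $\partial_1\Phi\ne0$, and let $a$ be the index (5) computed on $V$. If $\alpha_1\le\min(s,\alpha_2,\dots,\alpha_k)$ and $L$ is large enough, then $\mathcal R_n\ge c\,\epsilon_n(s,a)^2$.*

### 3.2 Level sets with a corner

A single corner changes the answer.

**Theorem 3.2.** *Consider two independent samples, $\Phi(z)=\min(z_1,z_2)$ and $0<\alpha_1=\alpha_2=\alpha\le s$. For $L$ large enough,*
$$\mathcal R_n\asymp n^{-\frac{2\bar s}{2\bar s+d}},\qquad\text{where}\quad\frac1{\bar s}=\frac12\Big(\frac1s+\frac1\alpha\Big).$$

Whenever $\alpha<s$, this rate is strictly faster than the rate for each density, and strictly slower than $n^{-2s/(2s+d)}$.

## 4 Examples

Here $\alpha_1\le\dots\le\alpha_k$, $\alpha_1\le s$ and, unless stated otherwise, $U\subset(0,\infty)^k$.

**Ratios.** For $f_1/f_2$ we have $\Psi=\vartheta z_2$, so $a_\Phi=\infty$ and the densities need no regularity. The same holds for $f_1/(f_1+\dots+f_k)$. For these examples $G=\Psi-z_1$ is affine in $z$, and both the pilot and $R$ disappear from (2). For $D=1$, the estimator is a clipped ratio of histograms with a common bin width, tuned to $\theta$ alone. This is the histogram version of the single-bandwidth Nadaraya–Watson estimator.

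**Products.** For $f_1\cdots f_k$ we have $\Psi=\vartheta/(z_2\cdots z_k)$ and $a_\Phi=2\alpha_2$. Whatever the number of factors, only the second roughest one matters. For $k=2$ and $d=1$, the exact threshold is $\alpha_2\ge s/(4s+2)$. The kernel bound of Comte and Duval, which does not require a lower bound on the densities, needs $\alpha_2\ge s/(2s+1)$. For equal regularities, part 2 of Theorem 3.1 also allows vanishing densities.

**Mixed expressions.** The index of $f_1f_2/f_3$ is $2\alpha_2$, whereas that of $f_1f_3/f_2$ is $\alpha_2+\alpha_3$. So the rate can depend on which density is in the denominator.

**Conditional contingency tables.** Consider labelled sampling where $Z$ records a binary treatment and a binary outcome. The conditional risk difference, relative risk and odds ratio are smooth functions of four densities, and their level sets are curved. If these densities have regularity $\alpha$ and the target has regularity $s$, all three minimax risks are of order $\epsilon_n(s,2\alpha)^2$. The covariate density is unknown and need not be smoother than $\alpha$.

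## 5 Concluding remarks

Under the assumptions of Theorem 3.1, whenever the rate given by the regularity of $\theta$ can be reached at all, overfitting with dimension $R=n$ reaches it. The principle of Comte and Duval therefore holds for general smooth $\Phi$. The ratio that motivated it is easier than the product, because its level sets are flat.

Three questions remain open here. We do not treat unequal regularities when $\partial_1\Phi$ vanishes somewhere. With unequal regularities, the choice of $G$ uses the knowledge of which density is the roughest. Finally, we treat only one singular $\Phi$, and the estimator for it is not adaptive.

## 6 Proofs of Section 2

### 6.1 Preliminary tools

The kernel of $P_N$ is bounded by $CN$ and vanishes unless its arguments lie in the same cube. Since $P_N$ reproduces polynomials and the densities are bounded,
$$\|f-P_Nf\|_\infty\le CN^{-\alpha/d}\quad\text{for } f\in H(\alpha,L),\ 0\le\alpha\le D,\tag{6}$$
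$$\mathrm{Var}\Big(\int\phi\,d\nu_j^{(l)}\Big)\le\frac{C\|\phi\|^2}{n},\qquad \mathrm{Var}\big(P_N\nu_j^{(l)}(x)\big)\le\frac{CN}n.\tag{7}$$
Rosenthal's inequality and (6) give, for every $q\ge2$ and uniformly in $x$,
$$\big(\mathbb E|\widetilde f_j(x)-f_j(x)|^q\big)^{1/q}\le C_q\big(n^{-1/4}+n^{-\alpha_j/(2d)}\big).\tag{8}$$
We write $\mathbb E_0$ and $\mathrm{Var}_0$ for moments given block $0$. The functions $u_{j,w}$ are uniformly bounded.

**Lemma 6.1.** *Let $\mathbf w$ be admissible, and let $\phi$ be a bounded function depending only on block $0$. Given that block, $\int\phi\prod_l\widehat u^{(l)}_{j_l,w_l}$ has mean $\int\phi\prod_lu_{j_l,w_l}$ and variance at most $C\|\phi\|^2R/n^2$.*

*Proof.* The errors $\varepsilon_l=\widehat u^{(l)}_{j_l,w_l}-u_{j_l,w_l}$ are centered and independent, which gives the mean. The $B_w$ are self-adjoint with norm at most $2$. So (7) gives $\mathbb E_0(\int g\,\varepsilon_l)^2\le C\|g\|^2/n$ for fixed $g$, and $\mathbb E_0\varepsilon_l(x)^2\le C(R/n)^{w_l/2}$ when $w_l\le2$.

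The centered statistic is the sum, over nonempty sets $S$ of positions, of
$$\int\phi\prod_{l\in S}\varepsilon_l\prod_{l\notin S}u_{j_l,w_l}.$$
Let $l^*$ carry the largest letter in $S$. By admissibility, the other letters of $S$ have sum at most $2$. Integrating first over block $l^*$, we bound the second moment of this term by
$$\frac{C\|\phi\|^2}{n}\prod_{l\in S\setminus\{l^*\}}(R/n)^{w_l/2}\le C\|\phi\|^2\frac R{n^2}.\qquad\square$$

**Lemma 6.2.** *Under the assumptions of Proposition 2.1, there are a deterministic sequence $\kappa_n\to0$ and a function $\rho\ge0$ depending on block $0$, with $\sup_x\mathbb E\rho(x)^2\le C(R^{-2a/d}+n^{-1})$, such that for all $\vartheta:I\to\Theta$ and all bounded $t$,*
$$\big|\mathbb E_0\widehat\Lambda_R(\vartheta,t)-\Lambda(\vartheta,t)\big|\le\int|t|\,\big(\rho+\kappa_n|\vartheta-\theta|\big).$$

*Proof.* At each $x$, expand $G(\vartheta,F)$ around $\widetilde F$ to order $8$. By Lemma 6.1, the difference to be bounded is the integral of $t$ against a finite linear combination of two kinds of terms:

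- omitted terms $\partial_{\mathbf j}G(\vartheta,\widetilde F)\prod_lu_{j_l,w_l}$, with $\mathbf w$ not admissible;
- remainders $\partial_{\mathbf j}G(\vartheta,\bar z)\prod_{l=1}^9(f_{j_l}-\widetilde f_{j_l})$, with $\bar z$ between $\widetilde F$ and $F$.

Call $\mathbf j$ *regular* if $\alpha_{j_l}+\alpha_{j_{l'}}\ge a$ for all positions $l\ne l'$.

*Omitted terms with regular $\mathbf j$.* Since $n\ge R^{1/2}$ and $\sqrt{nR}\ge R^{3/4}$, (6) gives
$$|u_{j,1}|\le CR^{-\alpha_j/(2d)},\qquad|u_{j,2}|\le CR^{-3\alpha_j/(4d)},\qquad|u_{j,3}|\le CR^{-\alpha_j/d}.$$
A word that is not admissible contains two letters $3$, or two letters $\ge2$ and a third letter $\ge1$, or four letters $\ge1$. Let $a_1,a_2,\dots$ be the regularities at these positions. The product is at most $CR^{-\mu/d}$, where $\mu$ equals, respectively,
$$a_1+a_2,\qquad \tfrac34(a_1+a_2)+\tfrac12a_3,\qquad\tfrac12(a_1+a_2+a_3+a_4).$$
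The middle expression equals $\frac12(a_1+a_2)+\frac14(a_1+a_3)+\frac14(a_2+a_3)$. Hence $\mu\ge a$ in all three cases.

*Remainders with regular $\mathbf j$.* At least eight of the nine positions have regularity at least $a/2$. The remainder is thus bounded by $C\max\{|\widetilde f_j-f_j|^8:\alpha_j\ge a/2\}$. By (8), this bound has second moment at most $C(n^{-4}+n^{-4a/d})$, and $n^{-4a/d}\le R^{-2a/d}$.

*Nonregular $\mathbf j$.* Under [A2](i) these terms vanish. Under [A2](ii), $\partial_{\mathbf j}G$ vanishes to infinite order at $(\theta(x),F(x))$. So, for every $q$,
$$|\partial_{\mathbf j}G(\vartheta,z)|\le C|\vartheta-\theta(x)|+C_q|z-F(x)|^q\quad\text{on }\Theta\times U.$$
Put $\eta=|\widetilde F-F|$ and $\gamma=\min(1/8,\min_j\alpha_j/(4d))>0$. By (8), $\mathbb E\eta^{2q}\le C_qn^{-4\gamma q}$. The product multiplying $\partial_{\mathbf j}G$ is at most $C(n^{-\gamma}+\eta)$, and $\eta\le n^{-\gamma}+(n^\gamma\eta)^q$. The term is therefore bounded by
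$$Cn^{-\gamma}|\vartheta-\theta|+C_q(n^\gamma\eta)^q .$$
For $q\ge1/\gamma$, the last summand has second moment $O(n^{-2})$. We take for $\rho$ the sum of all the bounds that do not involve $\vartheta$. $\square$

### 6.2 Proof of Proposition 2.1

Fix a cube $Q$. Define $\Gamma$ like $\widehat\Gamma$, with $\Lambda$ in place of $\widehat\Lambda_R$. Let $\beta^*\in\mathcal B$ be the coefficients of $P_m\theta$ on $Q$. Then $|\vartheta_{\beta^*}-\theta|\le Cm^{-s/d}$ on $Q$, so $|\Gamma(\beta^*)|\le Cm^{-s/d}$. By [A1] and orthonormality,
$$\langle\Gamma(\beta)-\Gamma(\beta^*),\beta-\beta^*\rangle\ge c_0|\beta-\beta^*|^2.\tag{9}$$

Let $Z=\widehat\Gamma-\mathbb E_0\widehat\Gamma$. Derivatives in $\beta$ act only on the weights $\varphi_i\mathbf 1_Q\partial_{\mathbf j}G(\vartheta_\beta,\widetilde F)$, which remain bounded and supported in $Q$. The Sobolev inequality on the fixed cube $\mathcal B\subset\mathbb R^M$ and Lemma 6.1 give
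$$\mathbb E\sup_{\mathcal B}|Z|^2\le C\sum_{|q|\le M}\int_{\mathcal B}\mathbb E|\partial^q_\beta Z|^2\,d\beta\le\frac{CR}{n^2|Q|}\le\frac{CmR}{n^2}.$$

Set $\mathcal E=\sup_{\mathcal B}|Z|+|Q|^{-1}\int_Q\rho+m^{-s/d}$. By Lemma 6.2,
$$|\widehat\Gamma(\beta)-\Gamma(\beta)|\le C\mathcal E+C\kappa_n|\beta-\beta^*|\quad\text{for all }\beta\in\mathcal B.$$
In particular $|\widehat\Gamma(\widehat\beta)|\le|\widehat\Gamma(\beta^*)|\le C\mathcal E$. With (9), this yields
$$c_0|\widehat\beta-\beta^*|\le|\Gamma(\widehat\beta)-\Gamma(\beta^*)|\le C\mathcal E+C\kappa_n|\widehat\beta-\beta^*|.$$
For large $n$ the last term is absorbed on the left, and $\sup_Q|\widehat\theta_{m,R}-\theta|\le C\mathcal E$. Finally, $\mathbb E\mathcal E^2$ is bounded by the right side of (3). $\square$

### 6.3 Proof of Theorem 2.1

The case $a=0$ is trivial, because all estimators take values in $\Theta$. Replacing $a$ by $a\wedge d$ preserves [A2] and the rate, so we assume $0<a\le d$. Write $\epsilon=\epsilon_n(s,a)$ and $e_\lambda=\|\widehat\theta_\lambda-\theta\|$. Rounding (4) to the grid gives a deterministic $\lambda^*$ with $\mathbb Ee_{\lambda^*}^2\le C\epsilon^2$.

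Condition on the first half of the data. Consider a pair with $\tau=\tau_{\lambda\lambda'}\ge\epsilon$, and let $\Lambda_{\lambda\lambda'}=\Lambda(\widehat\theta_\lambda,t)$ with $t=(\widehat\theta_\lambda-\widehat\theta_{\lambda'})/\tau$. By Lemmas 6.1 and 6.2, the error of the estimator from one group is at most $\kappa_{n_2}e_\lambda+Y$, where
$$\mathbb EY^2\le C\big(R(\tau)^{-2a/d}+R(\tau)/n_2^2\big).$$
This is $o(\tau^2)$, uniformly over such pairs. Indeed, $R(\tau)/n_2^2\le1/n_2+\tau^2/\log n$. Moreover, $\tau$ is bounded and $n^2\ge\epsilon^{-2-d/s-d/a}$, so $R(\tau)\ge c\,\epsilon^{-d/s-d/a}/\log^3n$. Hence
$$R(\tau)^{-a/d}\le C\epsilon^{1+a/s}(\log n)^{3a/d}=o(\epsilon).$$

It follows that $\mathbb P(Y>c_0\tau/8)\le1/4$ for large $n$. By Hoeffding's inequality, with probability at least $1-e^{-K/8}\ge1-n^{-3}$,
$$|W_{\lambda\lambda'}-\Lambda_{\lambda\lambda'}|\le\frac{c_0}8(\tau+e_\lambda).\tag{10}$$
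There are $O(\log^4n)$ pairs and the loss is bounded. The event on which (10) fails for some pair with $\tau\ge\epsilon$ thus contributes $O(n^{-2})$ to the risk. We work outside this event.

We have $G(\widehat\theta_\lambda,F)=g\cdot(\widehat\theta_\lambda-\theta)$ for a function $g$ with values in $[c_0,c_1]$. Therefore $c_0\tau-c_1e_{\lambda'}\le\Lambda_{\lambda\lambda'}\le c_1e_\lambda$. With (10) and $e_\lambda\le\tau+e_{\lambda'}$, we get
$$\tfrac34c_0\tau-2c_1e_{\lambda'}\le W_{\lambda\lambda'}\le\tfrac14c_0\tau+2c_1e_\lambda .$$
Let $\delta=\epsilon+8c_1e_{\lambda^*}/c_0$. For every $\lambda$ with $\tau=\tau_{\lambda\lambda^*}>\delta$, these inequalities give $W_{\lambda^*\lambda}<c_0\tau/2<W_{\lambda\lambda^*}$. Hence $\mathrm{crit}(\lambda^*)\le\delta<\mathrm{crit}(\lambda)$, and $\lambda$ is not selected. So $e_{\widehat\lambda}\le e_{\lambda^*}+\delta$, which proves the theorem. $\square$

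## 7 Proofs of Section 3

### 7.1 Preliminary tools

We use Assouad's method (Tsybakov, 2009) with a mixture at each vertex; see Liu and Neykov (2026) for earlier uses of this combination.

**Base point.** Fix $z^*$ in the interior of $U$. For a small enough cube $I_0\subset I$, there is a smooth $F^0$ with values in the interior of $U$, such that $F^0=z^*$ on $I_0$ and $\int F^0=z^0$. Indeed, take $F^0=z^0+(z^*-z^0)\chi_0$, where $\chi_0\le1$ is smooth, equals $1$ on $I_0$, has mean zero and has a uniformly small negative part. Let $\psi$ be a smooth probability density on $I$ that vanishes on $I_0$.

**Hypotheses.** Divide $I_0$ into cubes $Q$ of side $b$. We shall construct random pairs $(\zeta_Q^0,\zeta_Q^1)$ of smooth $\mathbb R^k$-valued functions, compactly supported inside $Q$ and independent across cubes. They will be bounded by $C\kappa$, where $\kappa$ is a small constant chosen last. The functions $\theta_Q^i=\Phi(z^*+\zeta_Q^i)$ will be deterministic. For a binary vector $\omega=(\omega_Q)$, put
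$$\zeta_\omega=\sum_Q\zeta_Q^{\omega_Q},\qquad F_\omega=F^0+\zeta_\omega-\psi\int\zeta_\omega .$$
Then $\int F_\omega=z^0$. For small $\kappa$, both $F_\omega$ and $F^0+\zeta_\omega$ stay in a fixed compact subset of the interior of $U$.

To check regularity, we use the following standard fact. If $0<h\le1$ and the derivatives of a function of every order $q\le\lceil\alpha\rceil$ are $O(h^{\alpha-q})$, then the function belongs to $H(\alpha,C)$.

**An auxiliary experiment.** Let $A=2\sum_j\max U_j$ and $N=\lceil2An\rceil$. Given $F:I\to U$, draw $N$ i.i.d. pairs $(X,Z)$, with $X$ uniform on $I$ and
$$\mathbb P(Z=j\mid X=x)=f_j(x)/A,\qquad1\le j\le k.$$
The remaining probability goes to the label $0$. Let $\mathbb Q_\omega$ be the law of these data for $F=F^0+\zeta_\omega$, averaged over $\zeta_\omega$. All label probabilities are bounded away from zero.

**Lemma 7.1.** *There are $c,c_*>0$ such that $\mathcal R_n\ge c\Delta_*^2$ whenever the following hold:*

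- (a) *$F_\omega\in\mathcal F$ almost surely, for all $\omega$;*
- (b) *$\int_Q(\theta_Q^1-\theta_Q^0)^2\ge\Delta_*^2|Q|$ for all $Q$;*
- (c) *$n\,\mathbb E|\int\zeta_\omega|^2\le c_*$ for all $\omega$;*
- (d) *$\mathrm{TV}(\mathbb Q_\omega,\mathbb Q_{\omega'})\le1/4$ when $\omega$ and $\omega'$ differ on one cube.*

*Proof.* By the Hellinger bound for product measures, replacing $F^0+\zeta_\omega$ by $F_\omega$ changes $\mathbb Q_\omega$ by at most $C\sqrt N\,\mathbb E|\int\zeta_\omega|$ in total variation. This is at most $1/16$ for small $c_*$.

Under $F_\omega$, keeping the first $n$ points with each label $j\ge1$ produces the $k$ original samples. For labelled sampling, keep the first $n$ points with a nonzero label. In both cases there are enough points with probability $1-o(1)$. So neighbouring mixtures of the original experiment are at distance at most $1/2$.

By (b), the average of their two risks on $Q$ is at least $\Delta_*^2|Q|/8$. Average over $\omega$ and sum over $Q$. $\square$

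**A random field.** Let $g$ be smooth, equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$. Let the $V_{Q,\ell}$ be i.i.d. and uniform on $[0,2\pi]$. For $r>0$, set
$$\xi_Q(x)=\cos\Big(\sum_{\ell\in\mathbb Z^d}V_{Q,\ell}\;g(x/r-\ell)\Big).$$
At every $x$, one of the coefficients $g(x/r-\ell)$ equals $1$, so the phase is uniform modulo $2\pi$. The field therefore has three properties.

- The law of $\xi_Q(x)$ does not depend on $x$. It is that of a symmetric variable $\xi$ with $\mathbb E\xi^2=1/2$.
- Its derivatives of order $q$ are $O(r^{-q})$.
- Its restrictions to sets at mutual sup-distance at least $3r$ are independent.

Finally, $\phi_Q$ is the rescaling to $Q$ of a fixed smooth function with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on a subcube.

### 7.2 Proof of Proposition 3.1

**The first term of the rate.** Take $z^*\in V$, $b\asymp n^{-1/(2s+d)}$ and $\zeta_Q^0=0$. Let $\zeta_Q^1$ act on the first coordinate only, as $\kappa b^s$ times the rescaling to $Q$ of a nonzero smooth bump of mean zero. Condition (a) holds since $\alpha_1\le s$, and (c) is trivial. Condition (b) holds with $\Delta_*=c\kappa b^s$ since $\partial_1\Phi(z^*)\ne0$. The squared Hellinger distance in (d) is at most $CN\kappa^2b^{2s+d}\le C\kappa^2$. Thus $\mathcal R_n\ge cn^{-2s/(2s+d)}$.

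We now assume $a<sd/(2s+d)$ and take
$$r=n^{-2/(d+2a+ad/s)},\qquad b\asymp r^{a/s}.$$
Then
$$r^a=\epsilon_n(s,a),\qquad r/b\to0,\qquad nr^d\to0,\qquad n^2b^dr^{d+2a}\asymp1.\tag{11}$$

**Fluctuations along a level set.** Choose a pair $(i,j)$ attaining the minimum in (5), with $\alpha_i\le\alpha_j$, and with $i=j$ if possible. If $i\ne j$, then $\partial_i^2\Psi\equiv0$, since otherwise $(i,i)$ would attain the minimum. Choose $z^*=(z_1^*,y^*)\in V$ such that $\partial_i\partial_j\Psi(\theta^*,y^*)\ne0$, where $\theta^*=\Phi(z^*)$.

For small $v=(v_2,\dots,v_k)$, the implicit function theorem defines a smooth function $T$, with $T(0)=0$, by
$$\mathbb E\,\Psi\big(\theta^*+T(v),\,y^*+v\xi\big)=z_1^* .$$
This function is even, and $\partial_i\partial_jT(0)=-\partial_i\partial_j\Psi/(2\partial_\vartheta\Psi)\ne0$, the right side being evaluated at $(\theta^*,y^*)$. For $u\in[-1,1]$, put
$$\gamma(v,u)=\big(\Psi(\theta^*+T(v),y^*+vu)-z_1^*,\ vu\big)\in\mathbb R^k .$$
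Then $\gamma$ is smooth, and
$$\gamma(0,u)=0,\qquad\mathbb E\,\gamma(v,\xi)=0,\qquad\Phi(z^*+\gamma(v,u))=\theta^*+T(v).\tag{12}$$
So this perturbation leaves the mean of $F$ unchanged and shifts $\theta$ by a deterministic amount.

Let $\delta=\kappa r^{\alpha_i}$ and $\delta'=\kappa r^{\alpha_j}\le\delta$, and let $\mathbf e_i,\mathbf e_j$ denote coordinate vectors.

- If $i=j$, take $v^0=0$ and $v^1=\delta\mathbf e_i$. We can write $T(p\mathbf e_i)=p^2S(p)$, with $S$ smooth and $S(0)\ne0$.
- If $i\ne j$, take $v^0=\delta\mathbf e_i-\delta'\mathbf e_j$ and $v^1=\delta\mathbf e_i+\delta'\mathbf e_j$. As $\Psi$ is locally affine in $z_i$, we have $T(p\mathbf e_i)=0$. Hence $T(p\mathbf e_i+q\mathbf e_j)=qS(p,q)$, with $S$ smooth, $S(0,0)=0$ and $\partial_pS(0,0)\ne0$. In particular $T(v^1)-T(v^0)=2\partial_pS(0,0)\delta\delta'+O(\delta^2\delta')$.

In both cases, for small $\kappa$, we have $|T(v^1)-T(v^0)|\ge c\delta\delta'$. Moreover, the functions $t\mapsto T(tv^\iota)$, $\iota=0,1$, are $O(\delta\delta')$ on $[0,1]$, together with their derivatives of each fixed order. We define
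$$\zeta_Q^\iota(x)=\gamma\big(\phi_Q(x)v^\iota,\ \xi_Q(x)\big),\qquad\iota=0,1.$$

**Conditions (a), (b) and (c).** By (12), the derivatives of order $q$ of coordinates $1$ and $i$ of $\zeta_Q^\iota$ are $O(\delta r^{-q})$. Those of coordinate $j$ are $O(\delta'r^{-q})$, and the other coordinates vanish. As $\alpha_1\le\alpha_i$, the densities have the required regularities.

By (12) again,
$$\Phi(F_\omega)=\Phi\Big(F^0-\psi\int\zeta_\omega\Big)+\sum_QT(\phi_Qv^{\omega_Q}).$$
The first term has bounded derivatives of each order. The derivatives of order $q$ of the second are $O(\delta\delta'b^{-q})=O(b^{s-q})$. This proves (a).

Condition (b) holds with $\Delta_*=c\kappa^2r^a$. The field $\zeta_\omega$ is centered and its covariance vanishes beyond distance $3r$. So $n\mathbb E|\int\zeta_\omega|^2\le Cnr^d\to0$, which gives (c).

**Condition (d).** Let $\omega$ and $\omega'$ differ on $Q$. Condition on the $N$ locations, whose law does not depend on the hypothesis. Join two locations in $Q$ if their sup-distance is less than $3r$. The label vectors of the connected components are independent of each other and of the labels outside $Q$. The latter have the same law under both hypotheses.

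For a component with $p$ points, a given label vector has probability
$$\mathbb E\prod_{l=1}^p(\pi_l+\eta_l^\iota),\qquad\iota=0,1 .$$
Here $\pi_l$ is the probability of the $l$-th label when $F=z^*$, and
$$\mathbb E\eta_l^\iota=0,\qquad|\eta^\iota_l|\le C\delta,\qquad|\eta_l^1-\eta_l^0|\le C\delta'.$$
Expand the product. The terms with at most one factor $\eta$ have the same expectation for $\iota=0$ and $\iota=1$. Hence the two probabilities agree if $p=1$, and differ by at most $C^p\delta\delta'$ in general. Both are at least $c^p$, and there are $(k+1)^p$ label vectors. The squared Hellinger distance for the component is therefore at most $C^p(\delta\delta')^2\mathbf 1_{p\ge2}$.

Counting spanning trees, the expected number of components with $p$ points is at most
$$\binom Np p^{p-2}\,b^d(6r)^{d(p-1)}\le C^pNb^d(Nr^d)^{p-1}.$$
The squared Hellinger distance is subadditive over independent components. By (11), its value between $\mathbb Q_\omega$ and $\mathbb Q_{\omega'}$ is thus at most
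$$(\delta\delta')^2Nb^d\sum_{p\ge2}C^p(Nr^d)^{p-1}\le C\kappa^4n^2b^dr^{d+2a}\le C\kappa^4 .$$
This proves (d) for small $\kappa$. Lemma 7.1 gives $\mathcal R_n\ge cr^{2a}$. $\square$

### 7.3 Proof of Theorem 3.1

*Part 1.* The lower bound is Proposition 3.1, with $V$ the interior of $U$.

For the upper bound we may assume $\partial_1\Phi>0$. We extend $\Psi$ to $\mathbb R\times U_2\times\dots\times U_k$ and take
$$G(\vartheta,z)=\Psi(\vartheta,z_2,\dots,z_k)-z_1 .$$
Every second derivative of $G$ involving $z_1$ is zero. If $\alpha_1=0$, the extension given by [B2] yields [A1] and [A2]$(a_\Phi)$(i).

If $\alpha_1>0$, use a cutoff in $z_1$ to extend $\partial_1\Phi$ from $U$ to a smooth positive function equal to $1$ for large $|z_1|$. Integrating and inverting in $z_1$ gives an extension of $\Psi$ satisfying [A1]. If $\alpha_i+\alpha_j<a_\Phi$, then $\partial_i\partial_j\Psi$ vanishes on $\mathcal D$. This set is a diffeomorphic image of $U$, so it is the closure of its interior. All derivatives of $\partial_i\partial_j\Psi$ therefore vanish on it, which is [A2]$(a_\Phi)$(ii). In both cases Theorem 2.1 applies.

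*Part 2.* For the upper bound, apply Theorem 2.1 with $G=\vartheta-\Phi(z)$ and $a=2\alpha$. For the lower bound, renumber the densities so that $\partial_1\Phi\ne0$ at the curved point, and apply Proposition 3.1 on a small box around it. $\square$

### 7.4 Proof of Theorem 3.2

Set
$$\Delta=n^{-2/(4+d/s+d/\alpha)},\quad m=\Delta^{-d/s},\quad R=\Delta^{-d/\alpha},\quad\sigma=\sqrt{R/n},\quad\upsilon=\sqrt{m/n}.$$
The claimed risk is $\Delta^2$. We have $\sigma\upsilon=\Delta^2$ and $\upsilon\le\Delta\le\sigma$.

**Lower bound.** Take $F^0\equiv z^*=(1,1)$, $r=\Delta^{1/\alpha}$ and $b\asymp\Delta^{1/s}$, so that $r\le Cb$. Let $\chi\ge0$ be smooth and zero on $(-\infty,0]$, with $\mathbb E\chi(\xi)=1$. Put
$$\zeta_Q^0=0,\qquad\zeta_Q^1=\kappa\Delta\,\phi_Q\cdot\big(\chi(\xi_Q)-1,\ \chi(-\xi_Q)-1\big).$$
This perturbation is centered, and $\theta_Q^1=1-\kappa\Delta\phi_Q$. Outside $I_0$, the minimum equals $1$ minus a bounded multiple of $\psi$. Hence (a) holds, and (b) holds with $\Delta_*=c\kappa\Delta$. Condition (c) follows from
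$$n\,\mathbb E\Big|\int\zeta_\omega\Big|^2\le Cn\kappa^2\Delta^2r^d=C\kappa^2\Delta^2/\sigma^2\le C\kappa^2.$$

For (d) we use the second moment method (Ingster and Suslina, 2003). Condition on the fields of the other cubes. Let $\pi_z$ be the label probabilities at $z^*$, and let $\eta_z,\eta_z'$ be two independent copies of their perturbations on $Q$. One plus the chi-square divergence equals
$$\mathbb E(1+S)^N\le\mathbb Ee^{NS},\qquad S=\sum_{z=0}^2\int_Q\frac{\eta_z\eta'_z}{\pi_z}.$$
Split this integral along the grid of mesh $r$. It becomes a sum of $O((b/r)^d)$ centered variables bounded by $C\kappa^2\Delta^2r^d$. They fall into $4^d$ families of independent variables. The inequalities of Hölder and Hoeffding give
$$\mathbb Ee^{NS}\le\exp(CN^2\kappa^4\Delta^4b^dr^d)\le e^{C\kappa^4}.$$
By convexity, (d) holds for small $\kappa$, and Lemma 7.1 applies.

**Upper bound: the estimator.** We use the fact that $\theta$ is the smaller root of $t\mapsto(f_1-t)(f_2-t)$. Take $D\ge s$ and three independent blocks. Put
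$$h=|f_1-f_2|,\qquad\widetilde h=|P_R(\nu_1^{(0)}-\nu_2^{(0)})|,\qquad W=\frac1{\sigma+\widetilde h},\qquad\widehat f_j=P_R\nu_j^{(j)}=P_Rf_j+\varepsilon_j .$$
Divide each cube $Q$ of the partition defining $P_m$ into $J^d$ equal subcubes $Q'$, where $J$ is a constant chosen below. On $Q'$, a bar denotes the Lebesgue average, and $\langle\phi\rangle=\overline{W\phi}/\overline W$.

For $\vartheta=\vartheta_\beta$ with $\beta\in\mathcal B$, let $t(\vartheta,Q')$ be the smallest real part of a root of
$$t\mapsto\big\langle(\widehat f_1-\vartheta-t)(\widehat f_2-\vartheta-t)\big\rangle .$$
On $Q$, let $\widehat\theta$ minimize $\max_{Q'}|t(\vartheta,Q')|$ over these polynomials. Below, only constants written $C_J$ depend on $J$.

**The noise.** Let $Y=W(\sigma+h)$. Both $Y$ and $1/Y$ are at most $1+|\widetilde h-h|/\sigma$, so they have bounded second moments by (6) and (7). With $H=\langle h\rangle$, we have $1/\overline W=(\sigma+H)/\overline Y$. Put $v_j=P_Rf_j-P_m\theta=f_j-\theta+O(\Delta)$, so that $|Wv_j|\le CY$. Define
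$$\Xi_1=\frac{\big|\overline{W(v_1\varepsilon_2+v_2\varepsilon_1+\varepsilon_1\varepsilon_2)}\big|}{\upsilon},\qquad\Xi_2=\sup_\pi\frac{\big|\overline{W\pi(\varepsilon_1+\varepsilon_2)}\big|}{\upsilon\,(\overline W/\sigma)^{1/2}},$$
where $\pi$ ranges over the polynomials of degree less than $D$ with $|\pi|\le1$ on $Q'$.

By (7), $\mathbb E(\overline{\phi\varepsilon_j})^2\le C_J\upsilon^2\,\overline{\phi^2}$ for fixed $\phi$, and $\mathbb E\varepsilon_j(x)^2\le C\sigma^2$. Since $W\le1/\sigma$ and the polynomials form a space of fixed dimension, $\mathbb E\Xi_1^2+\mathbb E\Xi_2^2\le C_J$. Also $1/\overline Y\le\overline{1/Y}$. By the Cauchy–Schwarz inequality,
$$\Xi=\max_{Q'\subset Q}(1+\Xi_1+\Xi_2)(1+1/\overline Y)\quad\text{satisfies}\quad\mathbb E\,\Xi\le C_J .$$
Using $\sigma\upsilon=\Delta^2$ and $\upsilon\le\Delta\le\sigma$, we obtain, for $\pi$ as above,
$$|\langle v_1\varepsilon_2+v_2\varepsilon_1+\varepsilon_1\varepsilon_2\rangle|\le\Xi(\Delta^2+\Delta H),\tag{13}$$
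$$|\langle\pi(\varepsilon_1+\varepsilon_2)\rangle|\le\Xi(\Delta+\sqrt{\Delta H})\le H/2+2\Xi^2\Delta.\tag{14}$$

**The root.** Let $e=P_m\theta-\vartheta$, and let $e_0$ be its value at the center of $Q'$. Put $e'=e-e_0$ and $\mu=\sup_{Q'}|e'|+\Xi^2\Delta$. In the variable $y=e_0-t$, the quadratic is $y^2+py+q$, with
$$p=\langle v_1+v_2+2e'+\varepsilon_1+\varepsilon_2\rangle,\qquad q=\big\langle(v_1+e'+\varepsilon_1)(v_2+e'+\varepsilon_2)\big\rangle .$$
At each point, one of $f_1-\theta$ and $f_2-\theta$ is zero and the other is $h$. Hence (13) and (14) give
$$p\ge H/2-C\mu,\qquad|q|\le C\mu(H+\mu)\le C'\mu(p_++\mu).$$
If $p\le0$, then $|p|\le C\mu$ and $|q|\le C\mu^2$, so both roots are $O(\mu)$. If $p>0$, a root with largest real part has the smallest modulus, which is at most $\min(\sqrt{|q|},2|q|/p)\le C\mu$. In both cases $|t(\vartheta,Q')-e_0|\le C\mu$.

As $e$ is a polynomial of bounded degree, $\sup_{Q'}|e'|\le C\sup_Q|e|/J$. For $J$ large enough, it follows that
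$$\Big|\max_{Q'}|t(\vartheta,Q')|-\sup_Q|e|\Big|\le\tfrac12\sup_Q|e|+C\Xi^2\Delta .$$
Comparing the minimizer with the candidate $P_m\theta$ gives $\sup_Q|\widehat\theta-\theta|\le C\Xi^2\Delta$. By Markov's inequality, for all $x$ and $u>0$,
$$\mathbb P\big(|\widehat\theta(x)-\theta(x)|>u\Delta\big)\le C_Ju^{-1/2}.$$

Finally, compute this estimator on nine disjoint parts of the data and take the pointwise median. Its error exceeds $u\Delta$ only if at least five of the nine errors do, which has probability at most $C_Ju^{-5/2}$. Integrating in $u$ bounds its mean squared error by $C_J\Delta^2$, uniformly in $x$. $\square$
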